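# A SHORT PROOF OF THE FALSE DISCOVERY BOUND FOR HYPERSPECTRAL TARGET DETECTION FROM INCOHERENT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the bound of Krishnamurthy, Raginsky and Willett on the positive false discovery rate of a compressive spectral target detector with unequal priors and spatially varying signal strength. The proof consists of one Gaussian calculation and one inequality about finite sets. It yields a smaller bound that holds for every number of measurements, and it covers the dependence among tests that share a random sensing matrix.

***Index Terms*—** Hyperspectral imaging, Target detection, Positive false discovery rate, Bhattacharyya bound, Jaccard distance

## 1. FALSE DISCOVERIES IN TARGET DETECTION

A compressive hyperspectral imager records a few projections of the spectrum at each location in a scene. Searching such data for a given material requires one hypothesis test per location. A natural measure of error for the whole search is the positive false discovery rate (pFDR): the expected fraction of rejections that are wrong, given that there is at least one.

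Krishnamurthy, Raginsky and Willett [1] bounded the pFDR of the maximum a posteriori (MAP) detector in terms of the number of projections, the signal strengths, the priors and the separation of the targets. In this paper we prove their theorem more simply. The difficulty in the pFDR is its denominator, the number of rejections, which depends on the sensing matrix and on all of the noise. We show that if both kinds of error are counted in the numerator, the denominator can be replaced by a count of true nontargets, which does not involve the detector. Counting both kinds of error is harmless, since one integral bounds their total probability.

### 1.1. Previous investigations

The proof in [1] has three stages. It first adapts an argument of Storey [2], expanding the pFDR over the number of rejections and over all rejection sets of each size. It then bounds the resulting posterior probabilities by an inequality taken from [3]. Finally, it invokes the multiclass error bound of Haupt et al. [4], whose extension to unequal priors is asserted without proof. The journal version [5] also adapts Storey's argument and passes through the multiclass error probability; its explicit bound is an existence statement for the sensing matrix. We know of no other proof. The argument below needs neither of the first two stages, and it replaces the third by a direct calculation.

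The tools for a single location are classical. We use the Bhattacharyya bound [6], which has been applied to compressive MAP classification in [7], and we average it over a Gaussian matrix to obtain the same factor as in [4]. Leaving out one index to make a denominator independent of its numerator is a standard device in false discovery theory [8]. In related work, Sarkar [9] bounds the pFDR by single-test posterior probabilities under a positive dependence condition. Connections between false discoveries and classification loss are studied in [2, 10], and the set ratio that we use is the Jaccard distance. Our contribution is inequality (10) and its use in this problem; we have not seen it elsewhere.

## 2. PROBLEM SETUP

We work with the observation model of [1],

$$\mathbf z_i=\Phi(\alpha_i\mathbf f_i^*+\mathbf b_i)+\mathbf n_i,\qquad i=1,\dots,M, \tag{1}$$

where

- the targets $\mathbf f_i^*$ are drawn independently from a dictionary of $m\ge2$ distinct unit vectors $\mathbf f^{(1)},\dots,\mathbf f^{(m)}\in\mathbb R^N$, with positive priors $p^{(1)},\dots,p^{(m)}$,
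- $\alpha_i>0$ is the known signal strength at location $i$,
- $\Phi\in\mathbb R^{K\times N}$ is the measurement matrix, and
- $\mathbf b_i\sim\mathcal N(\boldsymbol\mu_b,\boldsymbol\Sigma_b)$ is the background and $\mathbf n_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is the sensor noise.

The targets, the matrix, the background and the sensor noise are mutually independent. We write $p_{\min}$ and $p_{\max}$ for the extreme priors and $\lambda_{\max}$ for the largest eigenvalue of $\boldsymbol\Sigma_b$, and set

$$\alpha_{\min}=\min_i\alpha_i,\qquad d_{\min}=\min_{j\ne\ell}\|\mathbf f^{(j)}-\mathbf f^{(\ell)}\|^2 .$$

## 3. TARGET DETECTION APPROACH

The sensor design of [1, 3] starts from a $K\times N$ matrix $\mathbf A$ with i.i.d. $\mathcal N(0,1/K)$ entries. Under the background condition $\lambda_{\max}<1/\|\mathbf A\|^2$, the matrix $\mathbf B=\mathbf I-\mathbf A\boldsymbol\Sigma_b\mathbf A^T$ is positive definite, and one takes $\Phi=\sigma\mathbf B^{-1/2}\mathbf A$. Given $\mathbf A$, the total noise in (1) then has covariance

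$$\sigma^2\mathbf B^{-1/2}(\mathbf I-\mathbf B)\mathbf B^{-1/2}+\sigma^2\mathbf I=\sigma^2\mathbf B^{-1}.$$

The whitened observations $\mathbf y_i=\sigma^{-1}\mathbf B^{1/2}(\mathbf z_i-\Phi\boldsymbol\mu_b)$ therefore satisfy

$$\mathbf y_i=\alpha_i\mathbf A\mathbf f_i^*+\mathbf w_i,\qquad \mathbf w_i\sim\mathcal N(\mathbf 0,\mathbf I), \tag{2}$$

with $\mathbf w_i$ independent of $\mathbf A$ and the targets. The background condition serves only to produce (2). As in the proof in [1], whose classification bound is an average over the Gaussian matrix, probabilities are computed in model (2) and include the randomness of $\mathbf A$. Fixed and conditioned matrices are treated in Sec. 4.

To search for the target $\mathbf f^{(j)}$, one tests

$$\mathcal H_{0i}:\ \mathbf f_i^*=\mathbf f^{(j)}\qquad\text{against}\qquad\mathcal H_{1i}:\ \mathbf f_i^*\ne\mathbf f^{(j)} \tag{3}$$

at each location. Let $\varphi$ be the standard Gaussian density on $\mathbb R^K$. At location $i$, the joint density of the $\ell$th target and the observation, given $\mathbf A$, is

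$$h_\ell(\mathbf y)=p^{(\ell)}\varphi(\mathbf y-\alpha_i\mathbf A\mathbf f^{(\ell)}).$$

The posterior probabilities are proportional to the $h_\ell(\mathbf y_i)$, so the MAP rule of [1] rejects $\mathcal H_{0i}$ when $\mathbf y_i$ lies in

$$\Gamma_i=\{\mathbf y:\ h_j(\mathbf y)<h_\ell(\mathbf y)\text{ for some }\ell\}. \tag{4}$$

With $R$ the number of rejections and $V$ the number of false rejections, define

$$\mathrm{pFDR}^{(j)}=\mathbb E\left[\frac VR\,\middle|\,R>0\right],\qquad \mathrm{pFDR}^{(\max)}=\max_j\,\mathrm{pFDR}^{(j)}. \tag{5}$$

Here $\mathbb P(R>0)>0$, because $\Gamma_i$ almost surely contains a half-space.

**Theorem 1:** *Let the tests (3) be performed on the observations (2) with the rule (4). For every $K\ge1$,*

$$\mathrm{pFDR}^{(\max)}\le\eta:=\sqrt{\frac{p_{\max}}{p_{\min}}}\left(1+\frac{\alpha_{\min}^2d_{\min}}{4K}\right)^{-K/2}. \tag{6}$$

*In particular,*

$$\mathrm{pFDR}^{(\max)}\le\frac{p_{\max}}{p_{\min}}\left(\frac{1-p_{\max}}{1-p_{\min}}\left(1+\frac{\alpha_{\min}^2d_{\min}}{4K}\right)^{K/2}-\frac1{p_{\min}}\right)^{-1} \tag{7}$$

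*whenever the expression being inverted is positive.*

The complete proof is in the appendix. Inequality (7) is Theorem 1 of [1]. The positivity proviso is exactly the condition on $K$ in [1, Eq. (6)]; without it, the right side of (7) is negative or undefined. The bound (6) needs no such condition, and it is smaller by a factor of at least $\sqrt{p_{\max}/p_{\min}}$. This factor is about 5 for the priors simulated in [1].

The theorem in [1] is stated for independent tests. Tests that share $\mathbf A$ need not be independent once $\mathbf A$ is averaged out, and our proof does not ask them to be. It uses only that the target and decision at each location are jointly independent of the *targets* elsewhere. It therefore applies equally to a shared matrix and to fully independent tests with a fresh matrix at each location.

## 4. OTHER SENSING MATRICES

This section is not needed for Theorem 1. The proof uses the Gaussian law of $\mathbf A$ only to evaluate the expectation in (9). Leaving that expectation unevaluated, and using $\alpha_i\ge\alpha_{\min}$, the same proof gives $\mathrm{pFDR}^{(j)}\le\mathbb E\,\eta_j(\mathbf A)$ for any law of $\mathbf A$ with $\mathbb P(R>0)>0$, where

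$$\eta_j(\mathbf A)=\frac{1}{1-p^{(j)}}\sum_{\ell\ne j}\sqrt{p^{(j)}p^{(\ell)}}\;e^{-\alpha_{\min}^2\|\mathbf A(\mathbf f^{(j)}-\mathbf f^{(\ell)})\|^2/8}. \tag{8}$$

For a fixed matrix, the bound is $\eta_j(\mathbf A)$ itself, and its Gaussian average is at most $\eta$. If a Gaussian matrix is redrawn until the event $G=\{\lambda_{\max}\|\mathbf A\|^2<1\}$ occurs, the bound is $\mathbb E[\eta_j(\mathbf A)\mid G]\le\eta/\mathbb P(G)$.

Some change to (7) is unavoidable in these two cases. Take $M=1$, two equally likely targets and $\boldsymbol\Sigma_b=\alpha_1^2\mathbf I$. For a fixed $\mathbf A$ that separates the targets, the test rejects with probability $1/2$ and has pFDR equal to $Q(\alpha_1\|\mathbf A(\mathbf f^{(1)}-\mathbf f^{(2)})\|/2)$, where $Q$ is the standard Gaussian tail. On $G$ this exceeds $Q(1)$, whereas the right side of (7) tends to zero as $\alpha_1\to\infty$. Thus (7) cannot be read as a statement about every admissible matrix, or about the law conditioned on $G$.

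## 5. CONCLUSION

The bound of [1] follows from a simple principle. If each test errs with probability at most $\eta$ times the prior probability of a nontarget, then the pFDR is at most $\eta$, provided that each location's target and decision are independent of the other targets. The Bhattacharyya bound supplies the value of $\eta$. The argument allows the background to be spatially correlated, but it does not cover spatially correlated targets.

## APPENDIX

**Proof of Theorem 1:** Since $V\le R$, we may assume $\eta\le1$ in proving (6). Fix $j$, and let

$$S=\{i:\mathbf y_i\in\Gamma_i\},\qquad T=\{i:\mathbf f_i^*\ne\mathbf f^{(j)}\}$$

be the sets of declared and true nontargets. Then $R=|S|$ and $V=|S\setminus T|$, and the symmetric difference $S\triangle T$ is the set of wrong decisions.

*One location.* Given $\mathbf A$, test $i$ errs with probability

$$\int_{\Gamma_i}h_j+\int_{\Gamma_i^c}\sum_{\ell\ne j}h_\ell\;\le\;\int_{\mathbb R^K}\sum_{\ell\ne j}\sqrt{h_jh_\ell},$$

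because at each point of $\Gamma_i$ some $h_\ell$ exceeds $h_j$, and outside $\Gamma_i$ none does. Completing the square gives $\int\sqrt{\varphi(\mathbf y-\mathbf u)\varphi(\mathbf y-\mathbf v)}\,d\mathbf y=e^{-\|\mathbf u-\mathbf v\|^2/8}$. Hence

$$\begin{aligned}
\mathbb P(i\in S\triangle T)
&\le\sum_{\ell\ne j}\sqrt{p^{(j)}p^{(\ell)}}\;\mathbb E\,e^{-\alpha_i^2\|\mathbf A(\mathbf f^{(j)}-\mathbf f^{(\ell)})\|^2/8}\\
&=\sum_{\ell\ne j}p^{(\ell)}\sqrt{\frac{p^{(j)}}{p^{(\ell)}}}\left(1+\frac{\alpha_i^2\|\mathbf f^{(j)}-\mathbf f^{(\ell)}\|^2}{4K}\right)^{-K/2}\\
&\le\eta\sum_{\ell\ne j}p^{(\ell)}=\eta\,\mathbb P(i\in T).
\end{aligned} \tag{9}$$

The second line holds because $\mathbf A\mathbf v$ has $K$ independent $\mathcal N(0,\|\mathbf v\|^2/K)$ coordinates, and $\mathbb E\,e^{-tZ^2}=(1+2t)^{-1/2}$ for $Z\sim\mathcal N(0,1)$ and $t\ge0$.

*All locations.* Put $t_i=|T\cup\{i\}|$, and set $V/R=0$ when $R=0$. For every outcome,

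$$\frac VR-\eta\,\mathbb I_{\{R>0\}}\;\le\;\sum_{i\in S\triangle T}\frac1{t_i}\;-\;\eta\sum_{i\in T}\frac1{t_i}. \tag{10}$$

Indeed, if $R=0$, the left side is zero, and the right side is nonnegative because $S\triangle T=T$ and $\eta\le1$. If $R>0$, the sum over $T$ is at most $1$, since its terms equal $1/|T|$, and

$$\frac VR\le\frac{V+|T\setminus S|}{R+|T\setminus S|}=\frac{|S\triangle T|}{|S\cup T|}\le\sum_{i\in S\triangle T}\frac1{t_i},$$

since $V\le R$ and $T\cup\{i\}\subseteq S\cup T$ for $i\in S\triangle T$.

Now $t_i=1+|T\setminus\{i\}|$ depends only on the targets at the other locations. It is therefore independent of the events $\{i\in S\triangle T\}$ and $\{i\in T\}$, which are determined by $(\mathbf f_i^*,\mathbf w_i,\mathbf A)$. Taking expectations in (10) and applying (9),

$$\mathbb E\left[\frac VR\right]-\eta\,\mathbb P(R>0)\le\sum_{i=1}^M\mathbb E\left[\frac1{t_i}\right]\Big(\mathbb P(i\in S\triangle T)-\eta\,\mathbb P(i\in T)\Big)\le0 .$$

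Dividing by $\mathbb P(R>0)$ proves (6).

Finally, the expression inverted in (7) is less than $\big(1+\alpha_{\min}^2d_{\min}/(4K)\big)^{K/2}$, and $p_{\max}/p_{\min}\ge\sqrt{p_{\max}/p_{\min}}$. So when that expression is positive, the right side of (7) exceeds $\eta$. ∎
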